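# Independent Component Analysis with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Independent Component Analysis (ICA) one observes $x=As\in\mathbb R^n$, where $s$ has $m\ge n$ independent non-Gaussian components, and wants to recover the columns of $A$. We ask how much of this independence is needed. For $n\ge 8$, matrices in general position and sources with finite moments, we show that $k$-wise independence determines the columns if and only if $k>m-n/2$. For fully determined ICA we find the exact threshold in every dimension: it is $\lfloor n/2\rfloor+1$, except for $n=3,4,5$, where it is one larger. With one further degree of independence, an argument based on the Sylvester–Gallai theorem removes both the moment and the general position assumptions. The positive results allow unknown Gaussian noise. We also determine, for every $A$, when $k$-wise independent non-Gaussian sources can produce exactly Gaussian observations.

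## 1 Introduction

ICA is possible because a linear mixture of independent non-Gaussian signals determines the directions along which they were mixed. This can fail when the signals are only partly independent. Let $s$ consist of four random signs, conditioned to have product $1$. Any three of them are independent. Now reflect $\mathbb R^4$ in the hyperplane orthogonal to $\mathbf 1=(1,1,1,1)$. Six of the eight values of $s$ are fixed and the other two are exchanged. So the reflection and the identity, used as mixing matrices, give the same observations, although they have no column in common.

In this example the remedy is to assume 4-wise independence, since the fourth cumulants then reveal the axes. But a non-Gaussian source can agree with a Gaussian in any finite number of moments. If it agrees in the first $k$, then all the cumulant tensors that carry information about it have cross terms which $k$-wise independence does not control. In this paper we determine how much independence suffices for *all* non-Gaussian sources.

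**ICA.** For independent sources, identifiability of a square matrix follows from the Darmois–Skitovich theorem [3]. The underdetermined case $m>n$ goes back to Kagan, Linnik and Rao [8]; see also [4, 5, 15]. Goyal, Vempala and Xiao [6] gave an efficient algorithm for it, Fourier PCA. It decomposes the $d$th derivative tensors of the logarithm of the characteristic function at random points. It requires that the Khatri–Rao power $A^{\odot d/2}$ have full column rank, and that each source have a nonzero cumulant of some order above $d$. Their introduction also remarks, without proof, that $d$-wise independence is enough. That remark prompted our question. It turns out to be false, although their theorems for independent sources are unaffected.

**Limited independence.** Comon [3] showed that if the sources are fully independent, it suffices to make the unmixed signals pairwise independent. Kagan [7] extended the Darmois–Skitovich theorem to dependent variables whose joint characteristic function factors into functions of few arguments, which is a different relaxation from ours. The closest recent work is by Mesters and Zwiernik [11] and by Ribot, Seigal and Zwiernik [13]. They identify a square matrix from the zero pattern of a sufficiently generic moment or cumulant tensor of a fixed order. As noted in [13], cumulants of order at most $k$ do not distinguish $k$-wise from full independence. Hence $k$-wise independence is enough whenever those cumulants already determine $A$. We know of no earlier result for $k$-wise independent sources that assumes only non-Gaussianity.

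### 1.1 Results

A *$k$-wise model* is a representation $x=As+\eta$. Here $A\in\mathbb R^{n\times m}$ has rank $n\geq2$ and pairwise non-parallel unit columns, any $k$ of the sources $s_j$ are independent, and $\eta$ is Gaussian noise, possibly zero, independent of $s$. Columns are considered up to sign. We say that $A$ is in *general position* if any $n$ of its columns are linearly independent. Our main result is the following; Theorems 3.1 and 4.1 are more general versions of its two parts.

**Theorem 1.1 (The threshold).** *Let $m\ge n\ge 8$ and $1\le k\le m$, and let $A\in\mathbb R^{n\times m}$ be in general position with unit columns.*

1. *Suppose $k>m-n/2$. Let $x$ have two $k$-wise models, with matrices $A$ and $B$, where $B\in\mathbb R^{n\times m}$ is also in general position. If all sources are non-Gaussian and have finite moments of all orders, then $A$ and $B$ have the same columns.*
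2. *Suppose $k\le m-n/2$. Then there is a $B\in\mathbb R^{n\times m}$ in general position, sharing no column with $A$, and there are $k$-wise independent vectors $s,s'$ such that $As$ and $Bs'$ have the same distribution. All the sources are non-Gaussian, with smooth densities and sub-Gaussian tails.*

The threshold has a geometric meaning. The identity behind Fourier PCA is
$$\log \mathbb E\,e^{i\langle u,As\rangle}=\sum_j\log\mathbb E\,e^{i\langle A_j,u\rangle s_j}.$$
Under $k$-wise independence, it is guaranteed only when $u$ is orthogonal to $m-k$ of the columns. These frequencies form a union of subspaces of codimension $m-k$. The unions belonging to two models are forced to meet away from the origin exactly when $2(m-k)<n$. We show that meeting in a finite set of lines already forces the models to have the same columns. When the unions do not meet, we construct one distribution that fits both models.

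For square matrices we can treat every dimension.

**Corollary 1.2 (Fully determined ICA).** *Let $m=n\ge2$. The least $k$ for which $k$-wise independence determines the columns, for all non-Gaussian sources with finite moments, is $\lfloor n/2\rfloor+2$ if $n\in\{3,4,5\}$, and $\lfloor n/2\rfloor+1$ otherwise.*

The next result needs neither moments nor general position, and the two models may have different sizes.

**Theorem 1.3 (Arbitrary models).** *Let $x\in\mathbb R^n$ have an $(m-p)$-wise model with $m$ sources and an $(m'-q)$-wise model with $m'$ sources, where $p,q\ge0$ and*
$$p+q\le n-3.$$
*Then every source whose column occurs in only one of the models is Gaussian. For every $n\ge3$ this becomes false if $n-3$ is replaced by $n-2$.*

In particular, the moment and general position assumptions can be dropped from the first part of Theorem 1.1 for every admissible $k$ except possibly the smallest.

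With still less independence, the non-Gaussianity of the sources can disappear from the observations. Let $w_A(u)$ be the number of nonzero entries of $A^Tu$.

**Theorem 1.4 (Gaussian observations).** *Let $A\in\mathbb R^{n\times m}$ have rank $n$, and let $k\geq1$. There are $k$-wise independent non-Gaussian sources for which $As$ is Gaussian if and only if $k<\min_{u\ne0}w_A(u)$. In general position this reads $k\le m-n$. For $k\ge2$, the sources can be chosen to be sub-Gaussian, with a nonzero cumulant at the first even order above $k$.*

Consider the example $d=4$, $m=n(n+1)/2$ of [6], with $A$ generic and $n\ge4$. Theorem 1.4 gives 4-wise independent sources with nonzero sixth cumulants for which $x\sim N(0,AA^T)$. No algorithm can recover $A$ from such samples. By Theorem 1.1, the independence needed in this example is of order $n^2/2$.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $A_j$ for the $j$th column of $A$. The Khatri–Rao power $A^{\odot g}$ has columns $A_j^{\otimes g}$. A *form* is a homogeneous polynomial. A polynomial *vanishes to order $j$* at a point if all its derivatives of order less than $j$ vanish there. For $j\le0$ this is no condition.

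**Probability.** Constants count as Gaussian. The $r$th cumulant is denoted by $\mathrm{cum}_r$. The *second characteristic function* of a random variable is the continuous logarithm of its characteristic function near $0$, with value $0$ at $0$. We use three classical facts; see [8, Chapter 1], [10] and [5].

**Fact 2.1 (Cramér).** *If a sum of independent random variables is Gaussian, then so is each summand.*

**Fact 2.2 (Marcinkiewicz).** *A random variable is Gaussian if its second characteristic function is a polynomial near $0$. The same holds if it has all moments and only finitely many nonzero cumulants.*

**Fact 2.3.** *Let $\ell_1,\dots,\ell_M$ be nonzero, pairwise non-proportional linear forms, and let $f_1,\dots,f_M$ be continuous near $0$. If $\sum_i f_i(\ell_i(u))$ is a polynomial near $0$, then so is each $f_i$.*

**Products of linear forms.** Let $I_k(A)\subseteq\mathbb R[u_1,\dots,u_n]$ be the ideal generated by the products $\prod_{j\in J}\langle A_j,u\rangle$ over all $J\subseteq[m]$ with $|J|=k+1$. At a point $u$, at most $w_A(u)$ factors of a generator are nonzero. Therefore
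$$\text{every element of } I_k(A) \text{ vanishes to order } k+1-w_A(u) \text{ at } u. \tag{1}$$
Such ideals have been studied in coding theory and in the theory of hyperplane arrangements [1, 2, 14]. For us they contain the cross terms that $k$-wise independence leaves uncontrolled.

**Lemma 2.4.** *In a $k$-wise model with finite moments, for every $r\ge3$,*
$$\mathrm{cum}_r(\langle u,x\rangle)-\sum_j\mathrm{cum}_r(s_j)\langle A_j,u\rangle^r\in I_k(A).$$

*Proof.* The noise does not contribute. By multilinearity,
$$\mathrm{cum}_r(\langle u,x\rangle)=\sum_{j_1,\dots,j_r}\mathrm{cum}(s_{j_1},\dots,s_{j_r})\prod_{i=1}^r\langle A_{j_i},u\rangle.$$
Terms with between $2$ and $k$ distinct indices are zero by independence. Terms with more than $k$ distinct indices lie in $I_k(A)$. ∎

## 3 Identifiability above the threshold

### 3.1 Overview of analysis

We state the result under the nondegeneracy condition of [6].

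**Theorem 3.1.** *Let $x$ have two $k$-wise models $As+\eta$ and $Bs'+\eta'$ whose sources have finite moments of all orders. Suppose that:*

1. *$A$ is in general position with $m\geq k$ columns, and $B$ has at most $m$ columns.*
2. *$A^{\odot d/2}$ and $B^{\odot d/2}$ have full column rank, for some even $d\geq2$.*
3. *$k\ge d+2$ and $k>m-n/2$.*

*Then every source whose column occurs in only one of the models is Gaussian.*

For each even $r$, Lemma 2.4 gives a homogeneous linear system for the differences between the $r$th cumulants of the two sets of sources. We want this system to have only the zero solution when $r$ is large. This is hard to see directly, because the ideals contain many forms of large degree.

However, the coefficients of the system are exponential functions of $r$. It is therefore enough to prove nonsingularity at a single value of $r$. We choose $r=d+2\le k$, where the ideals contain no nonzero form. The actual cumulants of that order may all be zero; only the coefficients of the system matter. The use of exponential sums in the cumulant order comes from Marcinkiewicz's work on identically distributed linear forms [10].

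### 3.2 Forms with many zeros

The first part of the next lemma is a deletion and restriction argument of a kind familiar from [1, 2]. We will also need the truncated version in the second part.

**Lemma 3.2.** *Let $\lambda_1,\dots,\lambda_m$ be linear forms on a real vector space $E$ of dimension $e\ge1$; zero and repeated forms are allowed. Let $w(u)$ be the number of them that are nonzero at $u$. Let $G$ be a form of degree $r\le k$ on $E$, where $k\ge m-e+1$. Each of the following conditions implies $G=0$.*

1. *$G$ vanishes to order $k+1-w(u)$ at every $u\ne0$.*
2. *$r\ge1$, and for every $u\ne0$ we have $w(u)>0$ and $G$ vanishes to order $\min\{r,\,k+1-w(u)\}$ at $u$.*

*Proof.* For the first part we use induction on $m$. If $m=0$, then $G$ vanishes to an order larger than its degree, so $G=0$. If $\lambda_m=0$, we delete it. If $e=1$, then $w(u)\le m\le k$, so $G(u)=0$ for all $u\neq0$.

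In the remaining case, apply the induction hypothesis to $\ker\lambda_m$, with the other $m-1$ forms and the same $k$. It shows that $G$ vanishes on $\ker\lambda_m$. If $r=0$ we are done. Otherwise write $G=\lambda_mG'$, and let $w'$ count only the first $m-1$ forms.

- Where $\lambda_m(u)\ne0$, we have $w'(u)=w(u)-1$, and $G'$ vanishes to the same order as $G$.
- Where $\lambda_m(u)=0$, we have $w'(u)=w(u)$, and the order drops by one.

In both cases $G'$ vanishes to order $k-w'(u)$. The induction hypothesis with $(m-1,k-1,r-1)$ gives $G'=0$.

For the second part we use induction on $e$. The case $e=1$ is as above. If $G$ vanishes to order $r$ at no nonzero point, then the first condition holds. So suppose that $G$ vanishes to order $r$ at some $u\ne0$. By homogeneity and Taylor's formula, $G(v+tu)=G(v)$ for all $v$ and $t$. Choose $i$ with $\lambda_i(u)\ne0$. The induction hypothesis, applied to $\ker\lambda_i$ and the other $m-1$ forms, shows that $G$ vanishes on $\ker\lambda_i$. Since $E=\ker\lambda_i+\mathbb Ru$, we get $G=0$. ∎

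### 3.3 Proof of Theorem 3.1

Put $p=m-k$ and $r_0=d+2$, so that $2p+1\le n$ and $4\le r_0\le k$. Let $c_1,\dots,c_M$ be the distinct columns of $A$ and $B$, and put $\ell_i(u)=\langle c_i,u\rangle$. For even $r$, let $y_i(r)$ be the $r$th cumulant of the source with column $c_i$ in the first model, minus the corresponding cumulant in the second. A missing source contributes zero.

**Step 1: the linear system.** By Lemma 2.4, for even $r\ge r_0$,
$$F_r:=\sum_i y_i(r)\,\ell_i^{\,r}\in I_k(A)+I_k(B).$$
For $S\subseteq[m]$ with $|S|=p$, let
$$E_S=\{u:\langle A_j,u\rangle=0\text{ for all }j\in S\}.$$
This subspace has dimension $n-p\ge p+1$. Every set of $k+1$ indices meets $S$, so $I_k(A)$ vanishes identically on $E_S$. By (1), the restriction of $F_r$ to $E_S$ therefore vanishes to order $k+1-w_B(u)$ at each $u\in E_S$.

Put $o(u)=\min\{r_0,\,k+1-w_B(u)\}$. For a *real* parameter $\rho$, let $V_\rho$ be the space of all $y\in\mathbb R^M$ such that
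$$\sum_{i:\ \ell_i(u)\ne0} y_i\,|\ell_i(u)|^\rho\left(\frac{\ell_i(v)}{\ell_i(u)}\right)^{j}=0 \tag{2}$$
for all $S$, all $u,v\in E_S$ with $u\ne0$, and all integers $0\le j<o(u)$. Here $0^0=1$.

Suppose that $\rho=r\ge r_0$ is an even integer. Then the left side of (2), multiplied by $r!/(r-j)!$, is the $j$th derivative of $\sum_iy_i\ell_i^r$ at $u$ in direction $v$. The terms with $\ell_i(u)=0$ contribute nothing, because $j<r$. So $y\in V_r$ if and only if the restriction of $\sum_iy_i\ell_i^r$ to every $E_S$ vanishes to order $o(u)$ at every nonzero $u\in E_S$. In particular,
$$y(r)\in V_r\qquad\text{for all even } r\ge r_0. \tag{3}$$

**Step 2: $V_{r_0}=\{0\}$.** Let $y\in V_{r_0}$ and $G=\sum_iy_i\ell_i^{r_0}$. Apply the second part of Lemma 3.2 on $E_S$, with the forms $\langle B_j,\cdot\rangle$. They have no common nonzero zero, because $B$ has rank $n$. There are at most $m$ of them, and $k\ge m-\dim E_S+1$. Hence $G$ vanishes identically on every $E_S$.

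Now let $E$ be a generic subspace of dimension $p+1$. Any $p+1$ columns of $A$ are independent, so no nonzero $u\in E$ is orthogonal to $p+1$ of them. Thus $w_A(u)\ge k$ on $E\setminus\{0\}$. If equality holds, then $u$ lies in some $E_S$ and $G(u)=0$. The first part of Lemma 3.2, with the forms $\langle A_j,\cdot\rangle$, shows that $G$ vanishes on $E$. Such subspaces cover a dense subset of $\mathbb R^n$, so $G=0$.

The forms $\ell_i^{r_0}$ are linearly independent by Lemma 7.1. Hence $y=0$.

**Step 3: large orders.** By Step 2 we can select $M$ of the equations (2) whose determinant $D(\rho)$ is nonzero at $\rho=r_0$. Each entry of this determinant is a real constant times the $\rho$th power of a positive number. Expanding and collecting terms gives a nonempty finite sum
$$D(\rho)=\sum_t\alpha_t\beta_t^{\,\rho},$$
with nonzero $\alpha_t$ and distinct $\beta_t>0$. The term with the largest $\beta_t$ dominates as $\rho\to\infty$. So $V_\rho=\{0\}$ for all large $\rho$, and (3) gives $y(r)=0$ for all large even $r$.

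Let $z$ be a source whose column occurs in only one model, and let $\tilde z$ be an independent copy of it. The even cumulants of $z$ vanish from some order on, so $z-\tilde z$ has only finitely many nonzero cumulants. By Facts 2.2 and 2.1, $z$ is Gaussian. ∎

*Proof of Theorem 1.1, part 1.* Let $g=\lceil (m-1)/(n-1)\rceil$. By Lemma 7.2, the second hypothesis of Theorem 3.1 holds with $d=2g$. It remains to check that $k\ge2g+2$. We have $k\ge m-\lceil n/2\rceil+1$. If $g=1$, then $m=n$ and $k\ge5$. If $g\ge2$, then $m\ge(g-1)(n-1)+2$, and so
$$k\ge(g-2)(n-1)+\lfloor n/2\rfloor+2\ge2g+2.\qquad∎$$

## 4 Non-identifiability below the threshold

### 4.1 Overview of the construction

In this section columns need not have unit norm, since their lengths can be absorbed into the sources.

**Theorem 4.1.** *Let $A,B\in\mathbb R^{n\times m}$ have rank $n$ and satisfy $AA^T=BB^T$, and let $k\ge1$. Suppose that no $u\ne0$ has both $w_A(u)\le k$ and $w_B(u)\le k$. Then there are $k$-wise independent vectors $s,s'$ such that $As$ and $Bs'$ have the same distribution. All their components have one common non-Gaussian law, with a smooth density and sub-Gaussian tails.*

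We start from Gaussian sources and perturb their law slightly. We then add signed measures that make the two mixtures agree without changing any $k$-dimensional marginal. The Nullstellensatz supplies such corrections, in the form of derivatives.

The difficulty is positivity: a derivative of a Gaussian density is not bounded by a multiple of that density. We therefore correct in two stages. The first stage leaves an error made of Gaussians with strictly smaller covariance, and these can be differentiated safely.

Multiplying both matrices by $(AA^T)^{-1/2}$, we assume from now on that $AA^T=BB^T=I$. We identify measures with their densities. We write $\gamma_Q$ for $N(0,Q)$ and $A_*$ for the pushforward by $A$. Given an integer $N$, we use the following terms.

- A signed measure is *flat* if all its moments of degree less than $N$ vanish. For the measures below, this says that the Fourier transform is $O(\|t\|^N)$ at $0$.
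- It is *dominated* if its absolute value is at most a constant times $\gamma_I$.
- Its *$k$-marginals* are its marginals on the sets of $k$ coordinates.
- $\mathcal G_{\le}$ is the linear span of the $\gamma_Q$ with $0\prec Q\preceq I$, and $\mathcal G_<$ is the span of those with $0\prec Q\prec I$.

Every element of $\mathcal G_\le$ is dominated.

### 4.2 Corrections with zero marginals

**Lemma 4.2.** *Suppose that every monomial of degree $N$ lies in $I_k(A)+I_k(B)$. Then every flat $\omega\in\mathcal G_<$ on $\mathbb R^n$ can be written as $A_*\zeta+B_*\zeta'$, where $\zeta,\zeta'$ are dominated and have zero $k$-marginals. If these monomials all lie in $I_k(A)$, we can take $\zeta'=0$.*

*Proof.* Call a smooth function *tame* if it and each of its derivatives are dominated. By Lemma 7.3, $\omega=\sum_{|\alpha|=N}\partial^\alpha\omega_\alpha$ with tame $\omega_\alpha$. Express each monomial in terms of the generators of the two ideals, and read the resulting identities as identities of differential operators. This gives
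$$\omega=\sum_{|J|=k+1}\Big(\prod_{j\in J}\partial_{A_j}\Big)f_J+\sum_{|J|=k+1}\Big(\prod_{j\in J}\partial_{B_j}\Big)f'_J$$
with tame $f_J,f'_J$, where $\partial_v$ is the derivative in direction $v$. The second sum is not needed if the monomials lie in $I_k(A)$.

Let $P=I-A^TA$ be the orthogonal projection onto $\ker A$, and let $g$ be the $N(0,I/2)$ density on $\ker A$ (with $g=1$ if $m=n$). Put $\tilde f_J(s)=f_J(As)\,g(Ps)$. Since $\|s\|^2=\|As\|^2+\|Ps\|^2$, the function $\tilde f_J$ is tame, and $A_*\tilde f_J=f_J$. Define
$$\zeta=\sum_{|J|=k+1}\Big(\prod_{j\in J}\frac{\partial}{\partial s_j}\Big)\tilde f_J .$$
Then $\zeta$ is dominated, and $A_*\zeta$ is the first sum above. Taking a $k$-marginal integrates out at least one variable from each $J$, and so gives zero. We construct $\zeta'$ in the same way from $B$. ∎

### 4.3 Matching the two mixtures

Assume the hypotheses of Theorem 4.1. A common complex zero of $I_k(A)$ and $I_k(B)$ satisfies $w_A\le k$ and $w_B\le k$. So do its real and imaginary parts, and hence it is $0$. By the Nullstellensatz we can fix an $N$ such that every monomial of degree $N$ lies in $I_k(A)+I_k(B)$.

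**Lemma 4.3.** *For every flat $\delta\in\mathcal G_\le$ on $\mathbb R^m$, there are dominated $\xi,\xi'$ that have the same $k$-marginals as $\delta$ and satisfy $A_*\xi=B_*\xi'$.*

*Proof.* For $K\subseteq[m]$, let $\Pi_K\tau$ be the product of the marginal of $\tau$ on $K$ with $\gamma_{I/2}$ on the other coordinates. Then $\Pi_K\Pi_L=\Pi_{K\cap L}$. As in the Hoeffding decomposition, put
$$H=\mathrm{Id}-\prod_{|K|=k}(\mathrm{Id}-\Pi_K).$$
This is a linear combination of operators $\Pi_K$ with $|K|\le k$, and $H\tau$ has the same $k$-marginals as $\tau$.

For a measure $\omega$ on $\mathbb R^n$, define its lift to $\mathbb R^m$ by
$$\Lambda_A\omega=\big((A^T)_*\omega\big)*\gamma_{I-A^TA},$$
so that $A_*\Lambda_A\omega=\omega$. Define $\Lambda_B$ likewise. All these operators, as well as $A_*$ and $B_*$, preserve flatness and the class $\mathcal G_\le$. Set
$$\xi_0=H\delta+(\mathrm{Id}-H)\Lambda_AB_*H\delta,\qquad \xi_0'=H\delta+(\mathrm{Id}-H)\Lambda_BA_*H\delta .$$
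Both are dominated and have the same $k$-marginals as $\delta$. Their images differ by the flat measure
$$\omega:=A_*\xi_0-B_*\xi_0'=B_*H\Lambda_BA_*H\delta-A_*H\Lambda_AB_*H\delta .$$

We claim that $\omega\in\mathcal G_<$. By linearity and symmetry, it suffices to consider $A_*\Pi_K\Lambda_AB_*\Pi_L\gamma_Q$ with $|K|,|L|\le k$ and $0\prec Q\preceq I$. Its covariance is $AQ_3A^T$, where
$$Q_1=Q_{LL}\oplus\tfrac12I,\qquad Q_2=I-A^TB(I-Q_1)B^TA,\qquad Q_3=(Q_2)_{KK}\oplus\tfrac12I .$$
Each of these matrices is at most $I$. Suppose that $u^TAQ_3A^Tu=\|u\|^2$, and put $t=A^Tu$. Then $t^T(I-Q_3)t=0$. So $t$ is supported on $K$, and $t^T(I-Q_2)t=0$. Since $At=u$, the last equation says that
$$(B^Tu)^T(I-Q_1)(B^Tu)=0.$$
So $B^Tu$ is supported on $L$. Thus $w_A(u)\le k$ and $w_B(u)\le k$, which forces $u=0$. This proves the claim.

By Lemma 4.2 we can write $\omega=A_*\zeta+B_*\zeta'$. Take $\xi=\xi_0-\zeta$ and $\xi'=\xi_0'+\zeta'$. ∎

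### 4.4 Proofs of the theorems

*Proof of Theorem 4.1.* Let $h=\max\{2,\lceil N/2\rceil\}$ and $\theta=1/(h+1)$. Let $\nu$ be the signed measure on $\mathbb R$ with Fourier transform
$$e^{-\theta t^2/2}\big(1-e^{-\theta t^2/2}\big)^h .$$
It is flat and belongs to $\mathcal G_\le$. For small $\epsilon>0$, therefore, $\mu=\gamma_1+\epsilon\nu$ is a smooth, dominated probability density. Its second characteristic function is
$$-t^2/2+\epsilon(\theta/2)^ht^{2h}+O(t^{2h+2}),$$
so its cumulant of order $2h$ is nonzero.

Expand $\mu^{\otimes m}=\gamma_I+\sum_{i=1}^m\epsilon^i\delta_i$. Each $\delta_i$ is flat, belongs to $\mathcal G_\le$, and does not depend on $\epsilon$. Let $\xi_i,\xi_i'$ be given by Lemma 4.3 for $\delta_i$. For small $\epsilon$, the measures
$$\gamma_I+\sum_i\epsilon^i\xi_i\qquad\text{and}\qquad\gamma_I+\sum_i\epsilon^i\xi_i'$$
are nonnegative. They have the same $k$-marginals as $\mu^{\otimes m}$, so they are the laws of $k$-wise independent vectors $s$ and $s'$. Their images under $A$ and $B$, respectively, coincide. ∎

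*Proof of Theorem 1.1, part 2.* The argument works for every $n\ge2$. After a linear change of coordinates, $AA^T=I$. Since $m-k\ge\lceil n/2\rceil$ and $A$ is in general position, the set $X=\{u:w_A(u)\le k\}$ lies in a finite union of subspaces of dimension $\lfloor n/2\rfloor$. For almost every orthogonal matrix $U$, we have $X\cap UX=\{0\}$, and no column of $B=UA$ is parallel to a column of $A$. The matrix $B$ is in general position, and $\{u:w_B(u)\le k\}=UX$. Apply Theorem 4.1, undo the change of coordinates, and normalize the columns of $B$. ∎

*Proof of Theorem 1.4.* Suppose that $w_A(u)\le k$ for some $u\ne0$. Then $\langle u,As\rangle$ is a nonempty sum of independent non-Gaussian variables, and it is not Gaussian by Fact 2.1.

Conversely, suppose that $w_A(u)>k$ for all $u\ne0$, and normalize so that $AA^T=I$. After any $j\le k$ columns are deleted, the rest still span $\mathbb R^n$. So a product of $j$ of the forms $\langle A_i,\cdot\rangle$ with distinct indices, multiplied by any linear form, is a combination of such products with $j+1$ factors. By induction, $I_k(A)$ contains every monomial of degree $k+1$, a fact also found in [14].

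Take $N=k+1$, and define $\mu$, $\delta_i$ and $H$ as above. For $|K|\le k$ and $0\prec Q\preceq I$, the covariance of $A_*\Pi_K\gamma_Q$ is strictly less than $I$, because no nonzero vector $A^Tu$ is supported on $K$. Hence $A_*H\delta_i$ is flat and lies in $\mathcal G_<$. By Lemma 4.2 it equals $A_*\zeta_i$ for some dominated $\zeta_i$ with zero $k$-marginals.

For small $\epsilon$, the measure $\gamma_I+\sum_i\epsilon^i(H\delta_i-\zeta_i)$ is a probability measure with the same $k$-marginals as $\mu^{\otimes m}$. Its image under $A$ is $\gamma_I$. For $k\ge2$, the number $2h$ is the first even integer above $k$. ∎

## 5 Arbitrary matrices and heavy tails

### 5.1 Overview of analysis

To prove Theorem 1.3 we project along columns, one at a time. Once $p$ columns of the first model and $q$ of the second have been sent to zero, the remaining sources of each model are independent, and the classical theory applies. The danger is that a projection may merge columns and so erase the difference between the models. We show that some projection always preserves a difference.

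The tool is the Sylvester–Gallai theorem: *if a finite set in a real projective space is not contained in a line, then some line contains exactly two of its points.* We apply it after projecting from a point, as Motzkin [12] did. Incidence theorems play a similar role in identity testing for depth-3 circuits [9].

### 5.2 Projections that preserve a difference

Let the models be $As+\eta$ and $Bs'+\eta'$, and let $\psi_j,\psi_j'$ be the second characteristic functions of the sources. Fix a subspace $W\subseteq\mathbb R^n$. Each column outside $W$ lies over a point of the projective space of $\mathbb R^n/W$. For a point $P$ of that space and small $u\in W^\perp$, put
$$h_P(u)=\sum_{A_j\text{ over }P}\psi_j(\langle A_j,u\rangle)-\sum_{B_j\text{ over }P}\psi'_j(\langle B_j,u\rangle).$$
This is a function of a single linear form in $u$. Call $P$ *active* if $h_P$ is not a polynomial near $0$. Call $P$ *red* if some column of $A$ lies over it. Call $W$ *live* if there is an active point.

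Let $a$ be a point, and let $W_a\supset W$ be the corresponding subspace of one more dimension. The points of $\mathbb R^n/W_a$ are the lines $L$ through $a$. The function attached to $L$ is the restriction of $\sum_{P\in L\setminus\{a\}}h_P$ to $W_a^\perp$. For $P\ne a$, the linear form on which $h_P$ depends remains nonzero on $W_a^\perp$. It follows that $W_a$ is live if some line $L$ through $a$ has either of these properties:

- **(i)** $L\setminus\{a\}$ contains exactly one active point.
- **(ii)** $L\setminus\{a\}$ contains an active point, but no active red point.

Case (i) is immediate. In case (ii), the sum over the active points is minus the logarithm of a product of characteristic functions. If it were a polynomial, then every factor would be Gaussian by Facts 2.2 and 2.1, and the points would not be active.

**Lemma 5.1.** *If $W$ is live and has codimension at least $4$, then $W+\mathbb RA_j$ is live for some column $A_j\notin W$. The same holds for $B$.*

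*Proof.* By symmetry it suffices to treat $A$. Let $\Sigma$ be the set of active points. The red points span the projective space, because $A$ has rank $n$. If $\Sigma$ does not span it, choose a red point $a$ outside the span of $\Sigma$. Then (i) holds for the line joining $a$ to any active point.

So assume that $\Sigma$ spans, and suppose that $W_a$ is not live for any red point $a$. Fix a red point $a$, and project $\Sigma\setminus\{a\}$ from it. The image spans a projective space of dimension at least $2$. By the Sylvester–Gallai theorem, there are distinct lines $L_1,L_2$ through $a$, each meeting $\Sigma\setminus\{a\}$, such that every active point in the plane they span lies on $L_1\cup L_2$.

Since (ii) fails, each $L_i\setminus\{a\}$ contains an active red point $a_i$. The line through $a_1$ and $a_2$ lies in this plane, and meets $L_1\cup L_2$ only at $a_1$ and $a_2$. So (i) holds at the red point $a_1$, a contradiction. ∎

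### 5.3 Proof of Theorem 1.3

Suppose that the column of some non-Gaussian source occurs in only one model. Then $W=\{0\}$ is live, by Fact 2.2. Apply Lemma 5.1 $p$ times for $A$ and $q$ times for $B$. Before each step the codimension is at least $n-(p+q-1)\ge4$. We obtain a live subspace $W$ that contains at least $p$ columns of $A$ and at least $q$ columns of $B$.

For $u\in W^\perp$, the variable $\langle u,x\rangle$ involves at most $m-p$ sources of the first model and at most $m'-q$ sources of the second. In each model these sources are independent. Equating the two expressions for the second characteristic function, we find that near $0$ the sum $\sum_Ph_P$ is the difference of the two noise terms, which is a polynomial. By Fact 2.3 no point is active, a contradiction.

To see that the bound is sharp, let $s$ be the four signs from the introduction, and let $R=I-\frac12\mathbf 1\mathbf 1^T$. The vector $Rs$ has the same law as $s$, so its first three coordinates are independent signs. These coordinates form a vector in $\mathbb R^3$ with two models. One is fully independent and has the identity as its matrix. The other is 3-wise independent, and its four columns are the diagonals of a cube. Append $n-3$ independent signs, as new coordinates and new sources, to both models. This gives a counterexample with $p=n-2$ and $q=0$. ∎

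## 6 Fully determined ICA

*Proof of Corollary 1.2.* Every invertible matrix is in general position, and satisfies the rank condition of Theorem 3.1 with $d=2$. So the columns are determined whenever $k\ge4$ and $k>n/2$. This gives the upper bound for $n\ge4$. For $n=2,3$ the stated value is $k=n$, and the upper bound follows from Facts 2.3 and 2.2.

The proof of the second part of Theorem 1.1 shows that $k\le n/2$ never suffices. It remains to exclude $k=\lfloor n/2\rfloor+1$ for $n=3,4,5$. The example in the introduction does this for $n=4$. Appending an independent sign to it does so for $n=5$.

For $n=3$, let $s$ be uniform on the nine points of $\{-1,0,1\}^3$ whose coordinates sum to a multiple of $3$. Its components are pairwise independent. The reflection $I-\frac23\mathbf 1\mathbf 1^T$ fixes the seven points with sum $0$ and exchanges $\pm\mathbf 1$. So it preserves the law of $s$, and it shares no column with the identity. ∎

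## 7 Technical lemmas

We use a standard duality. The tensors $c_1^{\otimes r},\dots,c_M^{\otimes r}$, or equivalently the forms $\langle c_i,\cdot\rangle^r$, are linearly independent if and only if for each $i$ some form of degree $r$ is nonzero at $c_i$ and zero at every other $c_j$.

**Lemma 7.1.** *If $A^{\odot g}$ and $B^{\odot g}$ have full column rank, then the $r$th tensor powers of the distinct columns of $A$ and $B$ are linearly independent for every $r\ge2g+1$.*

*Proof.* By symmetry, consider a column $c$ of $A$. Some form of degree $g$ is nonzero at $c$ and zero at the other columns of $A$. It suffices to find a form of degree at most $g+1$ that is nonzero at $c$ and zero at all columns of $B$ other than $c$. We can then multiply the two, and raise the degree with powers of $\lambda=\langle c,\cdot\rangle$.

Choose forms $q_j$ of degree $g$ with $q_j(B_j)=1$ and $q_j(B_i)=0$ for $i\ne j$.

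- If $c=\pm B_j$, take $q_j$.
- If $c$ is not a column of $B$ and some $q_j(c)\ne0$, multiply $q_j$ by a linear form that vanishes at $B_j$ but not at $c$.
- If all $q_j(c)=0$, take $\lambda^g-\sum_j\lambda(B_j)^gq_j$. ∎

**Lemma 7.2.** *If $A\in\mathbb R^{n\times m}$ is in general position, then $A^{\odot g}$ has full column rank for $g=\lceil(m-1)/(n-1)\rceil$.*

*Proof.* Fix $j$, and split the other columns into $g$ groups of at most $n-1$. For each group, some linear form vanishes on it but not at $A_j$. Take the product of these forms. ∎

**Lemma 7.3.** *Let $\omega\in\mathcal G_<$ have vanishing moments of all degrees less than $N$, where $N\geq1$. Then $\omega=\sum_{|\alpha|=N}\partial^\alpha\omega_\alpha$, where each $\omega_\alpha$ is smooth, and it and each of its derivatives are dominated.*

*Proof.* Choose $\beta>0$ such that every covariance $Q$ occurring in $\omega$ satisfies $2\beta I\preceq Q\preceq(1-3\beta)I$. Then $\omega=\gamma_{\beta I}*\tau$, where $\tau$ is the corresponding combination of the $\gamma_{Q-\beta I}$. Comparing Fourier transforms shows that the moments of $\tau$ of degree less than $N$ also vanish.

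In the convolution, expand $\gamma_{\beta I}(x-y)$ in $y$ by Taylor's formula. Only the remainder survives integration against $\tau$. This gives the required identity, with
$$\omega_\alpha(x)=\frac N{\alpha!}\int_0^1(1-t)^{N-1}\int(-y)^\alpha\,\gamma_{\beta I}(x-ty)\,\tau(y)\,dy\,dt .$$
We have $|y^\alpha\tau(y)|=O(\gamma_{(1-3\beta)I}(y))$, and every derivative of $\gamma_{\beta I}$ is $O(\gamma_{2\beta I})$. So every derivative of the inner integral is bounded by a constant times $\gamma_{(2\beta+t^2(1-3\beta))I}(x)$. This is $O(\gamma_I(x))$, uniformly for $t\in[0,1]$. ∎

## 8 Conclusion

Two questions remain open. (1) Our results concern identifiability, and give neither an algorithm nor a sample bound. Fourier PCA evaluates its tensors at random frequencies, whereas under limited independence the valid frequencies lie on subspaces that depend on the unknown matrix. Can the columns be found efficiently for $k>m-n/2$, when the first informative cumulant has order above $k$? (2) At the smallest $k$ above the threshold, Theorem 3.1 uses finite moments, general position and the condition $k\ge d+2$. The examples in dimensions $3$, $4$ and $5$ show that the last condition cannot simply be dropped. Can the other two?
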